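# How sharp is the cubical lower bound? Fractional Hölder classes under very smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fan (1989) bounds a global minimax risk from below by adding the difficulties of local 1-dimensional subproblems. He expects that this can give minimax risks to within a few percent. We examine the question for deconvolution under weighted $L_2$ loss on an interval. The density has Hölder smoothness $m+\alpha$, with $m\ge1$ and $0<\alpha<1$, and a derivative of order $0\le k<m$ is estimated.

Suppose the error characteristic function has no zeros and decays rapidly and regularly, as for normal or Cauchy errors. Then a centered version of the cubical bound is asymptotically exact, with an explicit constant. We also find the exact asymptotic risk of the hardest subproblem of each dimension. The share of the risk captured in one dimension changes from 1 to 0 at decay of order $\exp(-c\log^2t)$. For Gamma errors of large order, the cubical bound is within any prescribed percentage of the minimax risk. The main step is a sharp inequality, which gives the best $L_2$ approximation of these Hölder classes by trigonometric polynomials.

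---

*Abbreviated title.* Sharpness of the cubical bound.

*AMS subject classification.* Primary 62G20. Secondary 62G07, 41A44.

*Key words and phrases.* Cubical lower bound, hardest subproblems, exact constants, deconvolution, Hölder classes, best approximation.

## 1 Introduction

A rate of convergence describes the difficulty of estimating a function only up to an unknown factor. To judge a lower bound method, we need that factor too. We consider i.i.d. observations $Y_i=X_i+\varepsilon_i$, $i\le n$. The error is independent of $X_i$ and has a known characteristic function $\phi$. The density $f$ of $X_i$ lies in

$$\mathcal F_{m,\alpha,B}=\{f:\ |f^{(m)}(x)-f^{(m)}(y)|\le B|x-y|^\alpha\ \text{ for all } x,y\}.$$

The risk of an estimate $\hat T$ of $f^{(k)}$ is

$$E_f\int_a^b|\hat T(x)-f^{(k)}(x)|^2w(x)\,dx, \tag{1.1}$$

where $w\ge0$ is continuous and not identically zero. Throughout, $0\le k<m$ and $0<\alpha<1$.

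Fan (1989) obtains the optimal rate for ordinary smooth errors from a hypercube of densities, using one edge of the cube at each location. He expresses the belief that a modified cubical approach can come within a few percent of the minimax risk. In his Remark 4.2 he also observes that a single 1-dimensional subproblem gives the rate for supersmooth errors, while ordinary smooth errors require a growing dimension.

How much of the risk does a cube capture, and how many dimensions does it need? Our answers are as follows.

1. If $\phi$ decays rapidly, in the sense of Condition A of Section 4, a centered cube captures asymptotically all of the risk. For example, with $N(0,\sigma^2)$ errors, $m=1$ and $k=0$, the minimax risk is asymptotic to
$$\frac{B^2\pi^{2+2\alpha}}{8(\alpha+2)(2\alpha+3)}\int_a^bw(x)\,dx\ \Big(\frac{\sigma^2}{\log n}\Big)^{1+\alpha}.$$
2. If moreover $-t(\log|\phi|)'(t)/\log t\to\Lambda\in[0,\infty]$, the hardest 1-dimensional subproblem captures the limiting fraction $\exp\{-(m+\alpha-k)/\Lambda\}$.
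3. For Gamma($\beta$) errors, the best constant in Fan's Theorem 4 with $p=2$ tends to an explicit limit as $\beta\to\infty$. Cubes attain this limit.

Exact constants in deconvolution with supersmooth errors are known for ellipsoids, where Parseval's identity identifies the worst bias. See Efromovich (1997) for Sobolev classes and Butucea and Tsybakov (2008) for infinitely differentiable densities. For Hölder classes, exact constants are known under the supremum loss with direct observations (Korostelev and Nussbaum (1999)). We know of no earlier exact constant for $\mathcal F_{m,\alpha,B}$, $0<\alpha<1$, under (1.1).

The obstacle is an extremal problem: how much energy can a Hölder function carry above a given frequency? Korneichuk (1971, 1991) found the best trigonometric approximation of these classes in the uniform and $L_1$ norms. We need the $L_2$ norm, which to our knowledge has not been treated. Theorem 1 settles this case.

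Section 2 states the extremal inequality and reduces it to two lemmas. Section 3 turns it into matching risk bounds. Section 4 derives the exact constants. The technical proofs are in Section 5.

## 2 A sharp inequality for Hölder functions

For a periodic function $f$, write $\langle f\rangle$ for its mean over a period, and $\hat f(t)=\langle fe^{-it\cdot}\rangle$. Sums over $t$ run over the frequencies of that period. Sums over $j$ in Fourier expansions run over all odd integers unless stated otherwise. Call $f$ *antiperiodic* if $f(x+\pi)=-f(x)$.

Let $f_*$ be Korneichuk's function: it is odd, antiperiodic, and equal to $\frac12(2x)^\alpha$ on $[0,\pi/2]$. By concavity, $|f_*(x)-f_*(y)|\le|x-y|^\alpha$. Put

$$V_{r,\alpha}=\sum_jj^{-2r}|\hat f_*(j)|^2=\frac{\pi^{2\alpha}}2\sum_{j=1,3,\dots}j^{-2r}\Big(\int_0^1y^\alpha\sin\frac{j\pi y}2\,dy\Big)^2. \tag{2.1}$$

This is the mean square of the $r$th antiperiodic primitive of $f_*$. In particular, $V_{1,\alpha}=\pi^{2+2\alpha}/\{8(\alpha+2)(2\alpha+3)\}$.

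**Theorem 1.** *Let $r\ge1$ be an integer and $0<\alpha<1$. Let $f$ be real and periodic, with any period, and suppose $|f(x)-f(y)|\le B|x-y|^\alpha$. Then for every $\Omega>0$,*

$$\sum_{|t|\ge\Omega}t^{-2r}|\hat f(t)|^2\le B^2V_{r,\alpha}\,\Omega^{-2(r+\alpha)}. \tag{2.2}$$

*Equality holds for $f(x)=B\Omega^{-\alpha}f_*(\Omega x)$.*

The idea is to cut a function into pieces and reassemble them into an antiperiodic function, to which a rearrangement inequality applies. Cutting destroys the Hölder condition. We therefore first replace $f$ by two bounded functions subject to one integral constraint.

Let
$$c=\alpha\pi^{\alpha-1},\qquad \psi(\ell)=\tfrac12(\ell^\alpha-c\ell)_+ .$$
The function $\psi$ increases on $[0,\pi]$ and is nonincreasing afterwards. Define
$$h_*=\operatorname{sgn}\cos,\qquad F_*(x)=f_*(x)-c\int_0^xh_*,\qquad g_*(x)=\sum_jj^{-2r}\hat f_*(j)e^{ijx}.$$
Then $F_*(x)=\psi(2x)$ on $[0,\pi/2]$. Define an even function $\Phi$ on $[-\psi(\pi),\psi(\pi)]$ by
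$$\Phi(0)=0,\qquad \Phi'(F_*(x))=g_*(x)\quad(0\le x\le\pi/2).$$
Finally, put
$$\mu=\Phi(\psi(\pi))-\langle\Phi(F_*)\rangle,\qquad q(t)=\frac{\cos^2(\pi t/2)\,\{1-\frac12\cos^2(\pi t/2)\}}{1-t^2},$$
with $q(\pm1)=0$. Call $(F,h)$ *admissible* if $F$ and $h$ are real, measurable and have a common period, with $|F|\le\psi(\pi)$ and $|h|\le1$.

**Lemma 1.** *Let $f$ be as in Theorem 1 with $B=1$. Let $G\not\equiv0$ be a real trigonometric polynomial of mean zero and the same period. There is an admissible pair with this period such that*

$$\langle fG'\rangle\le\langle FG'\rangle-c\langle hG\rangle, \tag{2.3}$$

$$\langle\Phi(F)\rangle-\langle\Phi(F_*)\rangle\le\mu\sum_{|t|<1}q(t)|\hat h(t)|^2. \tag{2.4}$$

**Lemma 2.** *Every admissible pair satisfies*

$$\sum_{|t|\ge1}t^{-2r}\Big|\hat F(t)+\frac{c\hat h(t)}{it}\Big|^2+2\mu\sum_{|t|<1}q(t)|\hat h(t)|^2\le V_{r,\alpha}+2\langle\Phi(F)\rangle-2\langle\Phi(F_*)\rangle. \tag{2.5}$$

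**Proof of Theorem 1.** By scaling, take $B=\Omega=1$. Fejér means preserve the Hölder condition, so we may assume that $f$ is a trigonometric polynomial. Let $\mathcal E$ be the left side of (2.2), and suppose $\mathcal E>0$. Apply Lemma 1 to the polynomial $G$ of mean zero with
$$G'(x)=\sum_{|t|\ge1}t^{-2r}\hat f(t)e^{itx}.$$
By (2.4), the first sum in (2.5) is at most $V_{r,\alpha}$. Hence (2.3) and the Cauchy–Schwarz inequality give
$$\mathcal E=\langle fG'\rangle\le\sum_{|t|\ge1}t^{-2r}\Big(\hat F(t)+\frac{c\hat h(t)}{it}\Big)\overline{\hat f(t)}\le(V_{r,\alpha}\mathcal E)^{1/2}.\qquad\square$$

**Remark 2.1.** Consider the $2\pi$-periodic functions whose $r$th derivative is $\alpha$-Hölder with constant 1. By Theorem 1, the worst root mean square error of their best approximation by trigonometric polynomials of degree below $N$ is exactly $V_{r,\alpha}^{1/2}N^{-r-\alpha}$, for every $N\ge1$.

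**Remark 2.2.** Three ingredients of the proofs are classical. Pairing the endpoints of level intervals underlies the Korneichuk–Stechkin lemma and Korneichuk's $\Sigma$-rearrangements (Korneichuk (1991)). Averaging lags against $\sin\tau$ is the device of Chernykh (1967). The rearrangement inequality is due to Baernstein and Taylor (1976) and Friedberg and Luttinger (1976).

## 3 The cubical bound and a matching upper bound

Let $R_n$ be the minimax risk (1.1) over $\mathcal F_{m,\alpha,B}$. Let $R_n(d)$ be the supremum of the minimax risks over those subsets of $\mathcal F_{m,\alpha,B}$ that lie in an affine space of dimension $d$. Set $R_n(\infty)=R_n$.

Consider a centered cube
$$f_\theta=f_0+\sum_{j=1}^N\theta_jH_j\in\mathcal F_{m,\alpha,B},\qquad\theta\in\{-1,1\}^N.$$
Let $\tau$ be the largest total variation distance between the laws of the sample at adjacent vertices. Give $\theta$ the uniform prior, fix $x$, and reveal all coordinates except $\theta_j$. Since $\frac12\{(z-A)^2+(z+A)^2\}\ge A^2$, the Bayes risk at $x$ is at least $(1-\tau)H_j^{(k)}(x)^2$. Choosing $j$ separately at each $x$, we find that the minimax risk over the cube is at least

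$$(1-\tau)\int_a^b\max_jH_j^{(k)}(x)^2\,w(x)\,dx. \tag{3.1}$$

This is the argument of Fan's Theorem 1, with the cube centered and a factor 2 saved by convexity. Let $L_n(d)$ be the supremum of (3.1) over all cubes with $N\le d$. Then $L_n(d)\le R_n(d)$.

From now on, write
$$r=m-k,\qquad s=r+\alpha,\qquad l=m+\alpha,\qquad A_*=B^2V_{r,\alpha}\int_a^bw(x)\,dx.$$

**Theorem 2.** *For each $\eta>0$ there are positive $C_1,c_1,\Omega_0$, independent of $n$, $d$ and the error law, such that the following hold for $\Omega\ge\Omega_0$ and $1\le d\le\infty$.*

*(a) If $\phi$ has no zero in $[-\Omega,\Omega]$, then*

$$R_n(d)\le(1+\eta)A_*\Omega^{-2s}+\frac{C_1\Omega^{2k}\min(d,\Omega)}{n\min_{|t|\le\Omega}|\phi(t)|^2}. \tag{3.2}$$

*(b) Suppose $P(|\varepsilon|\le M)\ge\frac12$, that $\phi$ is continuously differentiable on $[\Omega,\infty)$, and that*

$$n(1+M^2)\sup_{t\ge\Omega}\{|\phi(t)|+|\phi'(t)|\}^2\le c_1\Omega^{2l}\min(d,\Omega). \tag{3.3}$$

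*Then $L_n(d)\ge(1-\eta)A_*\Omega^{-2s}$.*

**Remark 3.1.** Part (a) uses a deconvolution kernel estimate (Stefanski and Carroll (1990)), whose bias is controlled by Theorem 1. Part (b) follows Fan in using a heavy-tailed $f_0$ and directions without low frequencies. The constant comes from taking each direction to be a long packet of Korneichuk's wave.

## 4 Optimal global constants for deconvolution

### 4.1 Rapidly decreasing characteristic functions

**Condition A.** The function $\phi$ has no real zeros. For large $t$, it is continuously differentiable and $|\phi(t)|$ is decreasing. For every $\zeta>1$,
$$|\phi(\zeta t)|+|\phi'(\zeta t)|=o(|\phi(t)|)\qquad(t\to\infty).$$

Normal and Cauchy errors satisfy this condition.

**Theorem 3.** *Assume Condition A. Let $d_n\in\{1,2,\dots,\infty\}$ be any sequence, and for large $n$ let $\Omega_n$ be the positive solution of*

$$n|\phi(\Omega)|^2=\Omega^{2l}\min(d_n,\Omega). \tag{4.1}$$

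*Then*
$$R_n(d_n)\sim L_n(d_n)\sim A_*\Omega_n^{-2s}.$$

**Proof.** Condition A implies $\phi(t)\to0$, so $\min_{|t|\le\Omega}|\phi(t)|=|\phi(\Omega)|$ for large $\Omega$. Also, (4.1) has a unique solution for large $n$, and $\Omega_n\to\infty$.

Fix $\zeta>1$. At $\Omega=\Omega_n/\zeta$, the last term of (3.2) is at most
$$C_1\Omega_n^{-2s}\,|\phi(\Omega_n)|^2/|\phi(\Omega_n/\zeta)|^2=o(\Omega_n^{-2s}).$$
At $\Omega=\zeta\Omega_n$, the supremum in (3.3) is $o(|\phi(\Omega_n)|^2)$, so (3.3) holds for large $n$. Apply Theorem 2 and let $\zeta\downarrow1$ and $\eta\downarrow0$. $\square$

Thus $R_n\sim A_*(\sigma^2/\log n)^s$ for $N(0,\sigma^2)$ errors, and $R_n\sim A_*(2/\log n)^{2s}$ for standard Cauchy errors. The rates go back to Zhang (1990) and Fan (1991).

**Corollary 1.** *Assume Condition A, and put $\beta(t)=-t(\log|\phi|)'(t)$. If $\beta(t)/\log t\to\Lambda\in[0,\infty]$, then*
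$$R_n(1)/R_n\to e^{-s/\Lambda}.$$
*The limit is read as 0 for $\Lambda=0$ and as 1 for $\Lambda=\infty$.*

**Proof.** Let $e^{x_n}$ and $e^{y_n}$ solve (4.1) for $d=\infty$ and $d=1$, respectively. Dividing the two equations gives
$$2\int_{x_n}^{y_n}\{\beta(e^z)+l\}\,dz=x_n.$$
For fixed $\Delta>0$, we have $2x_n^{-1}\int_{x_n}^{x_n+\Delta}\{\beta(e^z)+l\}\,dz\to2\Lambda\Delta$. Hence $y_n-x_n\to1/(2\Lambda)$, and Theorem 3 gives the result. $\square$

**Remark 4.1.** Every limit in $[0,1]$ occurs. Let $Z_0,Z_1,\dots$ be independent double exponential variables, and let $\varepsilon=\sum a_\nu Z_\nu$ with $a_\nu>0$ summable. Then
$$\phi(t)=\prod_\nu(1+a_\nu^2t^2)^{-1},\qquad \beta(t)=\sum_\nu\frac{2a_\nu^2t^2}{1+a_\nu^2t^2}\to\infty,\qquad|\phi'|\le\phi\sum_\nu a_\nu .$$
So Condition A holds, and we obtain the following table.

| error distribution | normal, Cauchy | $a_\nu=\varrho^\nu$, $0<\varrho<1$ | $a_\nu=e^{-\nu^2}$ |
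|---|---|---|---|
| $\Lambda$ | $\infty$ | $2/\log(1/\varrho)$ | $0$ |
| $\lim R_n(1)/R_n$ | $1$ | $\varrho^{s/2}$ | $0$ |
| $\lim L_n(\infty)/R_n$ | $1$ | $1$ | $1$ |

The second law is the stationary law of an autoregression with double exponential innovations. The third has an infinitely differentiable density, yet 1-dimensional subproblems miss even the rate.

### 4.2 Ordinary smooth errors

**Theorem 4.** *Let $\varepsilon$ be Gamma($\beta$) with unit scale, and put $\omega_n=n^{1/(2l+2\beta+1)}$. For every $\eta>0$ there is a $\beta_0$ such that, for each $\beta\ge\beta_0$ and all sufficiently large $n$,*
$$(1-\eta)A_*\le\omega_n^{2s}L_n(\infty)\le\omega_n^{2s}R_n\le(1+\eta)A_*.$$

**Proof.** Here $|\phi(t)|=(1+t^2)^{-\beta/2}$, and $|\phi'(t)|\le|\phi(t)|$ for $t\ge\beta$. We may take $M=2\beta$. Apply Theorem 2 with $\eta/3$, and fix $\zeta>1$ close to 1.

At $\Omega=\omega_n/\zeta$, the last term of (3.2) is at most $(C_1+o(1))\zeta^{-2\beta}\omega_n^{-2s}$. At $\Omega=\zeta\omega_n$, condition (3.3) holds for large $n$ provided $4(1+4\beta^2)\le c_1\zeta^{2\beta}$. Since $C_1$ and $c_1$ do not depend on $\beta$, both bounds follow for large $\beta$. $\square$

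**Remark 4.2.** Theorems 3 and 4 confirm Fan's expectation for these errors. They do not determine the constant for a fixed $\beta$. The case $k=m$, which includes $m=0$, and losses other than $L_2$ are also not covered.

## 5 Proofs

Monotonicity is understood in the weak sense. We repeatedly use the monotone form of l'Hôpital's rule: if $A_1,A_2>0$ on an interval and $A_1/A_2$ is monotone, then the ratio of their integrals from either endpoint is monotone in the same direction.

Put $D(\ell)=\Phi(\psi(\pi))-\Phi(\psi(\ell))$, so that $\mu=\pi^{-1}\int_0^\pi D$. Let $b_1$ be the coefficient of $\sin x$ in $f_*$, which is also its coefficient in $g_*$.

**Lemma 3.**

*(i) $\Phi'(z)/z$ is positive and increasing on $(0,\psi(\pi)]$.*

*(ii) $0<\mu\le\pi cb_1/8$.*

*(iii) $\int_0^\ell D\ge\mu(\ell+\sin\ell)$ for $0\le\ell\le\pi$.*

*(iv) $D(\pi+x)\ge\frac\mu4\{1-\cos\min(x,\pi)\}$ for $x\ge0$.*

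**Proof.** Let $g(y)=g_*(\pi y/2)$ on $[0,1]$, so that $g(0)=g'(1)=0$. By induction on $r$, the function $-g''$ vanishes at 0 and is positive, increasing and concave on $(0,1]$. The functions $y(2-y)$, $y(3-y^2)$ and $y^\alpha-\alpha y$ satisfy the same boundary conditions as $g$. Comparing second derivatives and applying l'Hôpital's rule twice shows that

$$\frac{g(y)}{y(2-y)}\ \text{ and }\ \frac{y(2-y)}{y^\alpha-\alpha y}\ \text{ increase},\qquad\frac{g(y)}{y(3-y^2)}\ \text{ decreases}. \tag{5.1}$$

Since $\psi(\pi y)$ is proportional to $y^\alpha-\alpha y$, this proves (i). It also gives

$$\tfrac12g(1)\,y(3-y^2)\le g(y)\le g(1)\,y(2-y). \tag{5.2}$$

*(ii)* For $0<y<1$ we have $-D'(\pi y)=\frac c2g(y)(y^{\alpha-1}-1)$. Integrating by parts,

$$\mu=\frac{\pi c}2\int_0^1g(y)(y^\alpha-y)\,dy\le\frac{\pi c}2(1-\alpha)\int_0^1g(y)(1-y)\,dy. \tag{5.3}$$

The function $(1-y)/\sin(\pi y/2)$ decreases. So (5.1) and Chebyshev's integral inequality give
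$$\frac{\int_0^1g(y)(1-y)\,dy}{\int_0^1g(y)\sin(\pi y/2)\,dy}\le\frac{\int_0^1y(2-y)(1-y)\,dy}{\int_0^1y(2-y)\sin(\pi y/2)\,dy}=\frac{\pi^3}{64}<\frac12.$$
The denominator on the left is $b_1/2$, which proves (ii).

*(iii)* Up to a constant factor, $-D'(\pi y)/\sin\pi y$ equals
$$\frac{g(y)}{y(3-y^2)}\cdot\frac{y^{\alpha-1}-1}{\log(1/y)}\cdot\frac{3-y^2}{(1+y)\int_0^1y^z\,dz\,\prod_{\nu\ge2}(1-y^2/\nu^2)}.$$
The first two factors decrease. The third has logarithmic derivative
$$-\frac{2y}{3-y^2}-\frac1{1+y}-\frac{\int_0^1zy^{z-1}dz}{\int_0^1y^zdz}+\sum_{\nu\ge2}\frac{2y}{\nu^2-y^2}\le-\frac12-\frac12+\sum_{\nu\ge3}\frac2{\nu^2-1}=-\frac16.$$
Two applications of l'Hôpital's rule show that $D(\ell)/(1+\cos\ell)$ and $\int_0^\ell D/(\ell+\sin\ell)$ decrease on $(0,\pi)$. The last ratio equals $\mu$ at $\ell=\pi$.

*(iv)* Let $0<y<1$. Convexity of $x^{\alpha-1}$ gives $\psi(\pi+\pi y)\ge\psi(\pi-\pi y)$. Using (5.2) and Bernoulli's inequality,
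$$D'(\pi+\pi y)\ge\frac c2\,g(1-y)\{1-(1+y)^{\alpha-1}\}\ge\frac c2(1-\alpha)g(1)\,y(1-y)\Big(1-\frac y4\Big).$$
Now $y(1-y)(1-y/4)\ge\frac\pi{16}\sin\pi y$. To see this, use $\sin\pi y\le4y(1-y)$ for $y\le5/6$, and $\sin\pi y\le\pi(1-y)$ for $y\ge5/6$. By (5.2) and (5.3), $\mu\le\pi c(1-\alpha)g(1)/8$. Therefore $D'(\pi+x)\ge\frac\mu4\sin x$ on $(0,\pi)$. Integrate, and note that $D$ increases on $[\pi,\infty)$. $\square$

**Proof of Lemma 1.** We work on a circle whose length $T$ is the period. For $z\ge0$, let $\mathcal J_z$ be the set of components of $\{|G|>z\}$. These are proper arcs, because $G$ has a zero. When $G(x)G'(x)\ne0$, let $J(x)$ be the arc in $\mathcal J_{|G(x)|}$ having $x$ as an endpoint. Define, almost everywhere,
$$F(x)=\psi(|J(x)|)\operatorname{sgn}G'(x),\qquad h(x)=-\operatorname{sgn}G(x).$$

Write $G$ as the integral over $z$ of the signed indicators of the arcs in $\mathcal J_z$. The Hölder condition at the two endpoints of each arc gives
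$$\int fG'\le\int_0^\infty\sum_{J\in\mathcal J_z}|J|^\alpha\,dz\le\int_0^\infty\sum_{J\in\mathcal J_z}\{c|J|+2\psi(|J|)\}\,dz=c\int|G|+\int FG'.$$
This is (2.3).

For (2.4), put
$$\Gamma_0(\ell)=\int_0^\pi\Big\{\min(\ell,\tau)+\frac14(\ell-\pi-\tau)_+\Big\}\sin\tau\,d\tau.$$
This equals $\ell+\sin\ell$ for $\ell\le\pi$. Let $\Gamma(\ell)=\int_0^\ell D$ for $\ell\le\pi$, and $\Gamma(\ell)=\mu\Gamma_0(\ell)$ for $\ell\ge\pi$. By Lemma 3(iii) and (iv), $\Gamma\ge\mu\Gamma_0$ and $\Gamma'\le D$.

The function $\Gamma$ is concave on $[0,\pi]$. For $\ell\ge\pi$,
$$\Gamma_0(\ell)-\ell\Gamma_0'(\ell)\ge\pi-\frac14\int_0^\pi(\pi+\tau)\sin\tau\,d\tau=\frac\pi4.$$
Hence $\Gamma(\ell)/\ell$ decreases, and $\Gamma$ is subadditive.

Follow $\sum_{J\in\mathcal J_z}\Gamma(|J|)$ as $z$ decreases from $\max|G|$ to 0. Between the finitely many critical levels, moving an endpoint $x$ by $|dx|$ adds $\Gamma'(|J(x)|)\,|dx|$. At a critical level, arcs appear with length zero or merge, and neither event increases the sum. Consequently,

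$$\Phi(\psi(\pi))-\langle\Phi(F)\rangle=\langle D(|J(\cdot)|)\rangle\ge\frac\mu T\sum_{J\in\mathcal J_0}\Gamma_0(|J|). \tag{5.4}$$

Now take $x$ uniform on the circle, and $\tau$ independent with density $\frac12\sin\tau$ on $[0,\pi]$. Let $h_1,\dots,h_4$ be the values of $h$ at $x$, $x+\tau$, $x+\pi$ and $x+\pi+\tau$. Let $N$ count those of the three gaps between these points that contain a zero of $G$. Then

$$1-\tfrac13(h_1h_2+h_2h_3+h_3h_4)+\tfrac18(h_1+h_3)(h_2+h_4)\le\tfrac23N+\tfrac12\,1\{N=0\}. \tag{5.5}$$

Indeed, the left side is $\frac12$ if all four signs agree. Otherwise it is at most $\frac23$ times the number of sign changes.

The variables $\tau$ and $\pi-\tau$ have the same law, and $E\cos t\tau=\cos^2(\pi t/2)/(1-t^2)$. So the left side of (5.5) has expectation $1-\sum_tq(t)|\hat h(t)|^2$.

Given $\tau$, a gap of length $\tau$ contains a zero with probability $T^{-1}\sum_{\mathcal J_0}\min(|J|,\tau)$, and $N=0$ has probability $T^{-1}\sum_{\mathcal J_0}(|J|-\pi-\tau)_+$. So the right side of (5.5) has expectation $T^{-1}\sum_{\mathcal J_0}\Gamma_0(|J|)$. Insert this in (5.4), and use $q(t)\le0$ for $|t|\ge1$, to obtain (2.4). $\square$

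**Proof of Lemma 2.** Define $\rho>0$ by $\rho\hat F_*(1)=c\hat h_*(1)/i$. Then $1+1/\rho=\pi b_1/(4c)$. For odd $j$ and complex $u,v$, put
$$W_j(u,v)=j^{-2r}\Big|u+\frac vj\Big|^2+\frac\pi{4\rho}\Big|\rho u-\frac vj\Big|^2\,1\{|j|=1\}.$$
For antiperiodic $F,h$, let $Q(F,h)=\sum_jW_j(\hat F(j),c\hat h(j)/i)$. The second square vanishes at $(F_*,h_*)$, so $Q(F_*,h_*)=V_{r,\alpha}$.

*Step 1: antiperiodic pairs.* We show that an admissible antiperiodic pair satisfies

$$Q(F,h)\le V_{r,\alpha}+2\langle\Phi(F)\rangle-2\langle\Phi(F_*)\rangle. \tag{5.6}$$

Let $e_r(x)=\sum_{j=1,3,\dots}j^{-2r}\cos jx$. Then $e_1(x)=\frac\pi4(\frac\pi2-|x|)$ on $[-\pi,\pi]$, and $-e_{r+1}''=e_r$. By induction, $e_r$ decreases on $[0,\pi]$, and $e_r\ge\frac\pi4\cos$ on $[-\pi/2,\pi/2]$.

Write $\check h(x)=h(x-\pi/2)$, and take convolutions with respect to $dx/2\pi$. Expanding the squares,
$$Q(F,h)=\langle F\,(\kappa_1*F)\rangle+2c\langle F\,(\kappa_2*\check h)\rangle+c^2\langle\check h\,(\kappa_3*\check h)\rangle.$$
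Here $\kappa_1=2e_r+\frac{\pi\rho}2\cos$ and $\kappa_3=2e_{r+1}+\frac\pi{2\rho}\cos$, while $\kappa_2$ is the antiperiodic primitive of $(2e_r-\frac\pi2\cos)(x+\frac\pi2)$. All three kernels are even and decrease on $[0,\pi]$.

For such a kernel $\kappa$ and bounded real $2\pi$-periodic $A_1,A_2$, the quantity $\langle A_1\,(\kappa*A_2)\rangle$ does not decrease when $A_1,A_2$ are replaced by their symmetric decreasing rearrangements about a common point (Baernstein and Taylor (1976), Friedberg and Luttinger (1976)).

Rearrange $F$ and $\check h$ about $\pi/2$. This preserves $\langle\Phi(F)\rangle$. Since their distributions are symmetric, the new functions are antiperiodic, odd and nonnegative on $(0,\pi)$. On odd functions, $\kappa$ acts through the kernel $\kappa(x-y)-\kappa(x+y)$, which is nonnegative on $(0,\pi)^2$. We may therefore increase $\check h$ to 1 on $(0,\pi)$, that is, take $h=h_*$.

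Write $F=zF_*$ on $(0,\pi)$. Apply $2z(x)z(y)\le z(x)^2+z(y)^2$ in the first term of $Q$, and $2z\le z^2+1$ in the second. Since $\kappa_1*F_*+c\,\kappa_2*\check h_*=g_*$, we get
$$Q(F,h_*)\le V_{r,\alpha}+\Big\langle\frac{g_*}{F_*}(F^2-F_*^2)\Big\rangle.$$
By Lemma 3(i), $\Phi(\sqrt{\,\cdot\,})$ is convex. So the last integrand is at most $2\Phi(F)-2\Phi(F_*)$, which proves (5.6).

*Step 2: random folding.* Let $(F,h)$ be any admissible pair. Take three independent random objects:

- $Z$, uniform over a period;
- an integer $N\ge0$, with $P(N=\nu)=1/(4\nu^2)$ for $\nu\ge1$;
- the $\pi$-periodic indicator $\xi$ of an arc of $\mathbb R/\pi\mathbb Z$, with uniform position and an independent length $\tau$ of density $\frac12\sin\tau$ on $[0,\pi]$.

For $0\le x<\pi$, set $\tilde F(x)=F(Z+x+2\pi N\xi(x))$. Define $\tilde h$ in the same way, and extend both antiperiodically. The new pair is admissible, and $E\langle\Phi(\tilde F)\rangle=\langle\Phi(F)\rangle$. Parseval's identity in $Z$ gives

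$$EQ(\tilde F,\tilde h)=\sum_t\sum_jP_j(t)\,W_j(\hat F(t),c\hat h(t)/i), \tag{5.7}$$

where
$$P_j(t)=E\Big|\frac1\pi\int_0^\pi e^{i(t-j)x}e^{2\pi itN\xi(x)}\,dx\Big|^2.$$

Let $\delta\in[0,1]$ be the distance from $t$ to the odd integers, and put $\lambda=\delta(1-\delta)$ and $\bar\lambda=1-\lambda\ge\frac34$. Expand $e^{2\pi itN\xi(x)}$ in the functions $e^{2i\nu x}$. Its coefficients are orthogonal random variables, because the position of the arc is uniform. For $\nu\ne0$, the $\nu$th coefficient has mean square
$$E|e^{2\pi itN}-1|^2\cdot E\frac{\sin^2\nu\tau}{\pi^2\nu^2}=\frac{\pi^2\lambda}2\cdot\frac2{\pi^2(4\nu^2-1)}=\frac\lambda{4\nu^2-1}.$$
These sum to $\lambda$, so the coefficient with $\nu=0$ has mean square $\bar\lambda$. Therefore

$$P_j(t)=\bar\lambda S(t-j)+\lambda\sum_{\nu\ne0}\frac{S(t+2\nu-j)}{4\nu^2-1},\qquad S(x)=\frac{\sin^2(\pi x/2)}{(\pi x/2)^2}. \tag{5.8}$$

By (5.6) and (5.7), it remains to prove that, for all $u,v$,

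$$\sum_jP_j(t)W_j(u,v)\ge\begin{cases}2\mu c^{-2}q(t)|v|^2,&|t|<1,\\ t^{-2r}|u+v/t|^2,&|t|\ge1.\end{cases} \tag{5.9}$$

By symmetry we take $t\ge0$. If $t$ is an odd integer, then $P_t(t)=1$ and (5.9) is clear. So assume $\delta>0$, and write $S=S(\delta)$. Then $S(t-j)=S\delta^2/(t-j)^2$ for odd $j$. Since $x^2/\sin^2x$ has nonnegative Taylor coefficients,

$$\frac1S\le1+\frac{\pi^2}{12}\delta^2+\Big(\frac{\pi^2}6-1\Big)\delta^4\le1+\frac56\delta^2+\frac23\delta^4. \tag{5.10}$$

*Step 3: $0\le t<1$.* We have
$$W_{\pm1}(u,v)\ge\frac\pi4\Big\{|u\pm v|^2+\frac1\rho|\rho u\mp v|^2\Big\}\ge\frac\pi4\Big(1+\frac1\rho\Big)|v|^2\ge\frac\pi4\cdot\frac{2\mu}{c^2}|v|^2,$$
the last step by Lemma 3(ii). By (5.8),
$$\frac\pi4(P_1+P_{-1})\ge\frac\pi4\cdot\frac56\{S(t-1)+S(t+1)\}=\frac5{3\pi}\,\frac{(1+t^2)\cos^2(\pi t/2)}{(1-t^2)^2}.$$
This is at least $q(t)$, because
$$\frac{10}{3\pi}\,\frac{1+t^2}{1-t^2}\ge1.06(1+2t^2+2t^4)\ge1+\frac52t^2\ge2-\cos^2\frac{\pi t}2.$$

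*Step 4: $1<t\le2$.* Here $t=1+\delta$, and
$$u+\frac vt=\frac{(t+1)(u+v)+\delta(u-v)}{2t}.$$
By the Cauchy–Schwarz inequality, it suffices to show that $(t+1)^2/(4P_1)+\delta^2/(4P_{-1})\le t^4$. From (5.8),
$$P_1\ge\bar\lambda S,\qquad P_{-1}\ge S\Big(\frac\lambda3+\frac{\bar\lambda\delta^2}9\Big)\ge\frac{S\delta(4-3\delta)}{12}.$$
Use (5.10), $1/\bar\lambda\le1+\frac43\lambda$ and $1/(4-3\delta)\le(1+3\delta)/4$. The sum in question is then at most
$$\Big(1+\frac32\delta^2\Big)\Big(1+\frac{37}{12}\delta+\frac52\delta^2-\delta^3\Big)\le1+\frac{37}{12}\delta+4\delta^2+\frac{29}8\delta^3+\frac{15}4\delta^4\le(1+\delta)^4.$$

*Step 5: $t>2$.* Let $j\ge3$ be an odd integer nearest to $t$. Put $\gamma=2/j$ if $t<j$, and $\gamma=0$ otherwise. We keep only the terms $1$, $-1$ and $j$ in (5.9).

By (5.8), $P_j\ge\bar\lambda S$. Also $(t\mp1)^2/\{(j\mp1)^2-1\}\ge1-\gamma\delta$. This is clear for $t>j$, and for $t<j$ it follows from
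$$\frac{(x-\delta)^2}{x^2-1}=1-\frac{2\delta}{x+1}+\frac{(1-\delta)^2}{x^2-1}.$$
Hence (5.8) gives
$$(t\mp1)^2P_{\pm1}\ge S\delta p,\qquad p=\bar\lambda\delta+(1-\delta)(1-\gamma\delta)\ge1-\delta+\delta^3>\tfrac12.$$

Substitute $u=tU-U'$ and $v=tU'-U$. Then
$$P_1|u+v|^2+P_{-1}|u-v|^2\ge2S\delta p\,(|U|^2+|U'|^2),$$
$$t^{-r}(u+v/t)=\vartheta U,\qquad\vartheta=t^{-r}(t-1/t),$$
$$j^{-r}(u+v/j)=j^{-r}(t-1/j)\,U+j^{-r-1}(t-j)\,U'.$$
In the last line, the coefficient of $U$ is at least $\vartheta\min\{1,(t/j)^r\}$. The coefficient of $U'$ is at most $\delta/j^2$ in modulus. Shrink the whole expression until the first coefficient equals its lower bound, and then square. This gives
$$j^{-2r}|u+v/j|^2\ge\vartheta^2(1-r\gamma\delta)|U|^2-2\vartheta\delta j^{-2}|U||U'|\ge\vartheta^2(1-r\gamma\delta-\delta j^{-4})|U|^2-\delta|U'|^2.$$

Since $2p>1$, the total coefficient of $|U'|^2$ is positive. For the coefficient of $|U|^2$ we need
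$$\vartheta^2\{1-\bar\lambda S(1-r\gamma\delta-\delta j^{-4})\}\le2S\delta p.$$
Divide by $S\delta$, and use (5.10) and $r\vartheta^2\le(1-t^{-2})^2$. It is enough that

$$2p-(1-t^{-2})^2\Big\{1-\frac\delta6+\frac23\delta^3+\bar\lambda(\gamma+j^{-4})\Big\}\ge0. \tag{5.11}$$

For $t>3$, we have $\gamma\le\frac25$ and $\gamma+j^{-4}\le\frac5{12}$. Then 60 times the left side of (5.11) is at least
$$80\delta^3-97\delta^2-13\delta+35=\Big(\delta-\frac78\Big)^2(80\delta+43)+\delta+\frac{133}{64}>0.$$
For $2<t<3$, we have $\gamma=\frac23$, $\gamma+j^{-4}\le\frac7{10}$ and $(1-t^{-2})^2\le\frac45$. Then 75 times the left side is at least
$$110\delta^3-92\delta^2-48\delta+48=\Big(\delta-\frac34\Big)^2(110\delta+73)+\frac{111-6\delta}{16}>0.$$
This proves (5.9) and the lemma. $\square$

**Proof of Theorem 2.** Fix a small $\eta'>0$. Constants $C$ below do not depend on $n$, $d$, $\Omega$ or the error law. The derivatives $f,\dots,f^{(m)}$ are bounded uniformly over $\mathcal F_{m,\alpha,B}$. Indeed, the Taylor polynomial of $f$ at any point has $L_1$ norm at most $1+B$ on an adjacent unit interval.

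*(a)* Let $K$ have an even, smooth Fourier transform with values in $[0,1]$, equal to 1 on $[-1+\eta',1-\eta']$ and to 0 outside $[-1,1]$. Write $K_\Omega(x)=\Omega K(\Omega x)$. Let $A\in L_2$ be the function whose Fourier transform is that of $K_\Omega^{(k)}$ divided by $\phi$. The estimate $\hat T(x)=n^{-1}\sum_iA(x-Y_i)$ has mean $K_\Omega*f^{(k)}$.

Put $v_n=\Omega^{2k}/\{n\min_{|t|\le\Omega}|\phi(t)|^2\}$. The density of $Y_i$ is bounded by $\|f\|_\infty$, so Parseval's identity gives
$$\operatorname{var}\hat T(x)\le C\Omega v_n,\qquad\operatorname{var}\int\hat Te\le Cv_n\quad\text{whenever }\|e\|_{L_2(\mathbb R)}=1.$$
For a subproblem of dimension $d<\Omega$, project $\hat T$ in $L_2(\mathbb R)$ onto the affine span of its possible means. The mean is unchanged, and the integrated variance becomes at most $Cdv_n$. This accounts for the last term of (3.2).

All moments of $\delta_0-K$ vanish, where $\delta_0$ is the unit mass at 0. Its $r$th primitive $K^\circ$ is therefore bounded and rapidly decreasing, and it is even or odd. We have
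$$f^{(k)}-K_\Omega*f^{(k)}=\Omega^{-r}K^\circ_\Omega*f^{(m)}.$$

Fix an interval $I\subset[a,b]$. Extend $f^{(m)}|_I$ by repeated reflection to a function $f_I$ of period $2|I|$. This keeps the Hölder constant $B$. For $x\in I$,
$$|K^\circ_\Omega*(f^{(m)}-f_I)(x)|\le2B\Omega^{-\alpha}\int_{|y|\ge\Omega\,\mathrm{dist}(x,\partial I)}|y|^\alpha|K^\circ(y)|\,dy.$$
The right side is $o(\Omega^{-\alpha})$ in $L_2(I)$, uniformly in $f$.

By symmetry, $\Omega^{-r}K^\circ_\Omega*f_I$ has the same mean square on $I$ as on a full period. Its Fourier coefficients vanish for $|t|<(1-\eta')\Omega$, and are otherwise at most $|t|^{-r}|\hat f_I(t)|$ in modulus. Theorem 1 now gives
$$\int_I|f^{(k)}-K_\Omega*f^{(k)}|^2\le(1+o(1))\,|I|\,B^2V_{r,\alpha}\{(1-\eta')\Omega\}^{-2s}.$$
Sum over a partition of $[a,b]$ whose upper Riemann sum for $w$ is at most $(1+\eta')\int_a^b w$. For small $\eta'$, this proves (a).

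*(b)* We make three fixed choices.

- $P$ is an antiperiodic trigonometric polynomial such that $P^{(m)}$ is a Fejér mean of $f_*$ and $\langle(P^{(k)})^2\rangle\ge(1-\eta')V_{r,\alpha}$.
- $\chi$ is the convolution of $1_{[0,1]}$ with a Schwartz probability density whose Fourier transform has compact support. That density is so concentrated that $\|P^{(k)}\|_\infty^2\int_0^1(1-\chi^2)\le\eta'$.
- $f_0$ is a Cauchy density so wide that $f_0^{(m)}$ has Hölder constant at most $\eta'B$.

For a large constant $T$, put
$$N=\min\{d,\lfloor(b-a)\Omega/T\rfloor\},\quad\Delta=\frac{b-a}N,\quad x_j=a+(j-1)\Delta,\quad\omega=(1+\eta')\Omega,$$
$$H_j(x)=(1-2\eta')B\,\omega^{-l}P(\omega x)\,\chi\Big(\frac{x-x_j}\Delta\Big),\qquad j=1,\dots,N.$$
Since $\Omega\Delta\ge T$, the Fourier transform of $H_j$ is supported in $\{|t|>\Omega\}$ for large $T$. In particular, $\int H_j=0$.

We check that the cube lies in the class. The integer translates of $\chi$ are nonnegative and sum to 1. So, in the variable $y=\omega x$, the envelope $A_\theta=\sum_j\theta_j\chi((x-x_j)/\Delta)$ is bounded by 1. Its derivatives of orders $1,\dots,m+1$ are $O(1/T)$, uniformly in $\theta$ and $N$. In particular, $A_\theta$ has Hölder constant $O(T^{-\alpha})$. By Leibniz's rule, $(A_\theta P)^{(m)}$ has Hölder constant at most $1+O(T^{-\alpha})$. Moreover,
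$$\Big|\sum_j\theta_jH_j(x)\Big|\le\frac{C\Omega^{-l}}{1+x^2}\le\frac12f_0(x)$$
for large $\Omega$. Thus all $f_\theta$ lie in $\mathcal F_{m,\alpha,B}$ once $T$, and then $\Omega_0$, are large.

On $[x_j,x_j+\Delta]$,
$$H_j^{(k)}(x)=(1-2\eta')B\omega^{-s}\Big\{P^{(k)}(\omega x)\chi\Big(\frac{x-x_j}\Delta\Big)+O(1/T)\Big\}.$$
Also $\int_a^bP^{(k)}(\omega x)^2w(x)\,dx\to\langle(P^{(k)})^2\rangle\int_a^bw$ as $\omega\to\infty$. Hence the integral in (3.1) is at least $(1-\eta/2)A_*\Omega^{-2s}$ when $\eta'$ is small and $T,\Omega_0$ are large.

It remains to bound $\tau$. Let $F_\varepsilon$ be the error law. Then
$$f_\theta*F_\varepsilon(y)\ge\frac1{C(1+M^2)(1+y^2)}.$$
So, for one observation, the $\chi^2$-divergence along an edge in direction $j$ is at most
$$C(1+M^2)\int(1+y^2)(H_j*F_\varepsilon)^2\,dy\le C(1+M^2)\sup_{t\ge\Omega}(|\phi|+|\phi'|)^2\int(1+x^2)H_j^2\,dx,$$
by Parseval's identity. The last integral is at most $C\Omega^{-2l}\Delta\le C\Omega^{-2l}/\min(d,\Omega)$. Under (3.3), the divergence is therefore at most $Cc_1/n$. This gives $\tau\le(e^{Cc_1}-1)^{1/2}\le\eta/2$ for small $c_1$, and (b) follows. $\square$
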